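# Learning Zero-Sum Markov Games at the Price of Their Strategically Relevant States

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-play in tabular Markov games grow with the number of states that the two players can reach together, although most of these states may have no bearing on rational play. This work shows that a learner need not pay for them. We call a set of states *closed* if, once the game is known on that set, no plausibly optimal policy lets the opponent drive play out of it. Suppose that some unknown closed set has $n$ states per step and margin $\gamma$. We show that an $\epsilon$-optimal policy can then be learned in $\tilde O(n/\epsilon^2+n^2/(\epsilon\gamma^2))$ episodes, up to factors polynomial in the horizon, the number of actions and the *logarithm* of the number of states. The result allows unknown stochastic transitions and simultaneous moves, and we prove that both terms are necessary. In contrast, Strategic ULCB can need a number of episodes exponential in the horizon when $n=3$. Our algorithm is sample efficient, but not computationally efficient.

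## 1 Introduction

Competitive games are usually far too large to explore in full. Much of such a game, however, can only be reached if one player blunders and the other then declines to take advantage. It is natural to hope that the cost of learning to play is governed by the remaining, strategically relevant part.

Loftin et al. (2021) asked how a learner can recognize and avoid the irrelevant part while still solving the game. They proposed Strategic ULCB and demonstrated large empirical gains, but their sample complexity bound is polynomial in the total number of states. The difficulty is circular. Relevance is determined by the values of states, and those values are what the learner is trying to find.

In this paper, we give a quantitative answer. If the game has a closed set with $n$ states per step and margin $\gamma$, our algorithm finds an $\epsilon$-optimal policy in

$$
\tilde O\left(\frac{H^3nAB}{\epsilon^2}+\frac{H^{10}n^2AB\,(AB+\log|S|)}{\epsilon\gamma^2}\right) \tag{1}
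$$

episodes. Here $H$ is the horizon, $A$ and $B$ are the numbers of actions, and $S$ is the state space. The first term is what Nash-VI (Liu et al., 2021) would pay if it were handed the closed set. The second is the cost of not knowing it. Nothing is assumed about the rest of the game, which may be exponentially larger and easy to reach.

In Section 4 we define closed sets, show that Strategic ULCB has no guarantee of this kind, and present our algorithm. We also show how to find an equilibrium without knowing $n$ or $\gamma$. In Section 5 we show that the dependence of (1) on $n$, $\epsilon$ and $\gamma$ is optimal.

## 2 Preliminaries

We consider a two-player zero-sum Markov game with a finite state space $S=S_1\sqcup\dots\sqcup S_H$, where $S_1=\{s_1\}$. The max-player and min-player have at most $A$ and $B$ actions in each state. A *triple* $z=(s,a,b)$ with $s\in S_h$ yields a deterministic reward $r(z)\in[0,1]$ and a successor in $S_{h+1}$ drawn from $P(\cdot\mid z)$. After step $H$ play enters a terminal state, at which all value, escape and uncertainty functions below are zero. The learner knows the state and action sets, but not $r$ or $P$. It controls both players, and every episode starts at $s_1$.

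We write $Pv(z)$ for the expectation of $v$ at the successor of $z$. For a table $q$ on triples, $q(s)$ is the matrix $q(s,\cdot,\cdot)$, and $q(s,x,b)=\sum_a x(a)q(s,a,b)$ for a mixed action $x$. Matrix inequalities, maxima and minima are entrywise. We write $\operatorname{val}Q$ for the value of a matrix game, and fix any rule $x(Q)$ that selects a maximin strategy. A triple is *over* $W\subseteq S$ if its state is in $W$. The *width* of $W$ is $\max_h|W\cap S_h|$.

Let $V^{\mu,\nu}$ be the max-player's expected return, and let $V^*,Q^*$ be the minimax values. A policy $\mu$ is *$\epsilon$-optimal* if $\inf_\nu V^{\mu,\nu}(s_1)\ge V^*(s_1)-\epsilon$. Pairs of policies are evaluated by

$$
\operatorname{NashConv}(\mu,\nu)=\sup_{\mu'}V^{\mu',\nu}(s_1)-\inf_{\nu'}V^{\mu,\nu'}(s_1).
$$

Throughout, $\epsilon,\gamma,\delta\in(0,1]$. The notation $\tilde O$ hides polylogarithmic factors in $H,n,A,B,1/\epsilon,1/\gamma,1/\delta$ and $\log|S|$.

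We use two published results.

**Nash-VI** (Liu et al., 2021). In a game with $m$ states per step, Nash-VI returns Markov policies with $\operatorname{NashConv}\le\epsilon$, with probability at least $1-\delta$, after $\tilde O(H^3mAB/\epsilon^2+H^3m^2AB/\epsilon)$ episodes.

**Learning rates** (Jin et al., 2018, Lemma 4.1). Let $\rho=1+1/H$, $\alpha_t=(H+1)/(H+t)$ and $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. For $t,i\ge1$,

$$
\sum_{j=1}^t\alpha_t^j=1,\qquad \max_{j\le t}\alpha_t^j\le 2H/t,\qquad \sum_{t'\ge i}\alpha_{t'}^i=\rho. \tag{2}
$$

## 3 Related Work

Worst-case bounds for tabular self-play are at least linear in the number of states (Bai and Jin, 2020; Liu et al., 2021; Jin et al., 2021). Gap-dependent bounds for game trees typically sum over all leaves (Kaufmann and Koolen, 2017). Sparse sampling avoids the state space at a cost exponential in the horizon (Kearns et al., 2000). In MDPs, cores (Křetínský and Meggendorfer, 2020) and state-free learning (Chen et al., 2024) discard states that no policy is likely to reach. The states we discard may be reachable with probability one. Offline, coverage of unilateral deviations from an equilibrium suffices (Cui and Du, 2022), but this does not say how to collect such data.

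Apart from Loftin et al. (2021), the closest work is that of Zhang and Sandholm (2020, 2021). They study *certificates*: parts of a game whose optimistic and pessimistic completions have nearly equal values. We use the same two completions. They prove that solving a game can take time exponential in the size of its smallest certificate, and ask for algorithms with stronger guarantees. Their upper bounds depend on how much of the game their algorithm happens to expand. To our knowledge, (1) is the first bound for general zero-sum Markov games that is polynomial in the horizon and in the size of a strategically relevant set determined by the game itself.

Our algorithm combines several older ideas. The observation that conflicting certificates must intersect underlies the quadratic bound of Blum and Impagliazzo (1987) on decision tree complexity. Our weighting scheme follows the potential argument of Grigoriadis and Khachiyan (1995) for skew-symmetric games. Our sampling routine replays reward-free Q-learning data, as in X. Zhang et al. (2020), with bonuses of order $1/t$, as in Ménard et al. (2021).

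## 4 Strategic Exploration

In the decoy task game of Loftin et al. (2021), the max-player chooses between a winnable target task and many decoys. At the entrance of each decoy, the min-player can force a draw. A learner who knows the target task and these draws can rule out every decoy, whatever it contains. We take this property as our definition of relevance.

### 4.1 Strategic Relevance

For $W\subseteq S$, define lower and upper values as follows. For $s\in S_h\setminus W$, let $\underline V_W(s)=0$ and $\overline V_W(s)=H-h+1$. Over $W$, let

$$
\underline Q_W=r+P\underline V_W,\qquad \underline V_W(s)=\operatorname{val}\underline Q_W(s),
$$

and define $\overline Q_W,\overline V_W$ in the same way. Then $\underline Q_W\le Q^*\le\overline Q_W$. The function $\underline V_W$ increases with $W$. It is the value of the *game truncated to $W$*, in which all rewards stop once play leaves $W$.

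A mixed action is *plausible* at $s\in W$ if it equals $x(Q)$ for some matrix satisfying

$$
\underline Q_W(s)-\gamma\le Q\le\overline Q_W(s)+\gamma .
$$

Let $U_W(s)$ be the largest probability of leaving $W$ when the max-player uses plausible actions. That is, $U_W=1$ on $S\setminus W$, and on $W$,

$$
U_W(s)=\sup_{x\text{ plausible}}\max_b PU_W(s,x,b).
$$

**Definition 4.1 (Closed set).** A set $W$ is *$(\gamma,\eta)$-closed* for the max-player if $U_W(s_1)\le\eta$. Closed sets for the min-player are defined by exchanging the players and replacing $r$ with $1-r$.

The whole state space is always closed, and there is a natural smaller choice. Let $\mu^*(s)=x(Q^*(s))$, and let $\nu^*$ be a min-player policy that is optimal from every state. Call an action *good* at $s$ if it is in the support of $x(Q)$ for some $Q$ such that

- $Q\ge Q^*(s)-\gamma$ on the rows used by $\mu^*(s)$, and
- $Q\le Q^*(s)+\gamma$ on the columns used by $\nu^*(s)$.

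In a turn-based game, every good action is within $2\gamma$ of optimal.

**Proposition 4.1.** *Let $W_0$ be the states reachable when the max-player uses only good actions. Let $W\supseteq W_0$ be the states reachable from $W_0$ when the min-player follows $\nu^*$. Then $W$ is $(\gamma,0)$-closed for the max-player.*

*Proof.* The policy $\nu^*$ keeps play in $W$, so $\overline V_W=V^*$ on $W$. The policy $\mu^*$ keeps play in $W_0$, so $\underline V_W=V^*$ on $W_0$. At $s\in W_0$ we therefore have $\overline Q_W=Q^*$ on the columns of $\nu^*(s)$ and $\underline Q_W=Q^*$ on the rows of $\mu^*(s)$. Plausible actions are thus supported on good actions, and play never leaves $W_0$. ∎

This set omits every state that can be reached only if the max-player blunders and the min-player then deviates from $\nu^*$. Closed sets can be smaller still, since they may omit rare states and need only contain an adequate refutation of each blunder.

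We cannot replace closure by the weaker certificate condition $\overline V_W(s_1)-\underline V_W(s_1)\le\epsilon$. Suppose that the min-player can either take a draw or let the max-player try a combination lock. The draw and the correct combination form a certificate of constant width. Yet a near-optimal max-player policy must open the lock, and finding the combination takes exponentially many episodes.

### 4.2 Optimistic Exploration

We first show that optimism against a true adversary does not exploit small closed sets. We consider Strategic ULCB as it is run in deterministic games. Untried triples have bounds $[0,H]$, and tried triples are backed up without a bonus and clipped at $H$. Each player explores greedily for its optimistic bound and is evaluated greedily for its pessimistic bound.

**Remark 4.1.** *For $H=2d+3$, there is a deterministic game in which a set of width 3 is $(0.1,0)$-closed for both players, but the evaluation policies of Strategic ULCB have $\operatorname{NashConv}\ge0.3$ in every episode $3\le k\le2^d$, under any tie-breaking rule.*

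The max-player moves at $s_1$, the min-player at $s_2$, and the max-player at $s_3$. Each can *stop* or *go* on. After a stop, the opponent chooses between two actions with equal reward, and play enters a zero-reward sink. This reward is $0.7$, $0.3$ and $0.7$ for $s_1$, $s_2$ and $s_3$ respectively. Going on at $s_1$ pays $0.1$. Going on at $s_3$ enters a complete alternating binary tree of depth $2d$, with rewards only on its last moves. The states outside the tree are closed for both players, since only stopping is plausible at $s_1$ and at $s_2$.

Every strategy in the tree allows at least $2^d$ leaves, so its root keeps the bounds $[0,H]$ until that many leaves have been tried. While each stop has been used at most once, the opponent has an untried reply to it, so $s_2$ and $s_3$ also have bounds $[0,H]$. A stop that has been used once has a strictly worse optimistic bound than going on, so it is not repeated. From episode 3 onward, the lower bounds at $s_1$ are $0$ for stopping and $0.1$ for going on. The evaluation policy therefore goes on, and guarantees $0.4$ in a game of value $0.7$.

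### 4.3 Conjecture and Refute

Our algorithm keeps weights on conjectures about the closed set. It repeatedly tests one of them, and doubles the weight of each conjecture that disagrees with the tested one and survives the test. We set

$$
N=HnAB,\qquad \eta=\frac{\epsilon}{128H^2},\qquad \kappa=\frac{\eta\gamma^2}{32H^3},\qquad \frac1\theta=\left\lceil\frac{3H}{\min\{\eta,\gamma\}}\right\rceil .
$$

**Conjectures.** A conjecture $f$ consists of a set $W_f\ni s_1$ of width at most $n$, and three tables $\underline q_f,\overline q_f,u_f$ on the triples over $W_f$. All entries are multiples of $\theta$. At step $h$ they satisfy $0\le\underline q_f\le\overline q_f\le H-h+1$ and $0\le u_f\le1$. For $s\in W_f$, define

$$
\underline v_f(s)=\operatorname{val}\underline q_f(s),\qquad \overline v_f(s)=\operatorname{val}\overline q_f(s),\qquad w_f(s)=\sup_Q\max_b u_f(s,x(Q),b).
$$

The supremum is over the *box* of $f$ at $s$, namely $\underline q_f(s)-\gamma/2\le Q\le\overline q_f(s)+\gamma/2$. On $S_h\setminus W_f$, the three functions equal $0$, $H-h+1$ and $1$. We require $w_f(s_1)\le2\eta$. The set $\mathcal F$ of conjectures satisfies

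$$
|\mathcal F|\le(|S|+1)^{Hn}(H/\theta+1)^{3N}. \tag{3}
$$

At each triple $z$ over $W_f$, the conjecture makes three *claims* of the form $P\phi(z)\le c$, where $\phi$ takes values in $[0,1]$. The pairs $(\phi,c)$ are

$$
\left(\frac{r(z)+\overline v_f}{H},\ \frac{\overline q_f(z)}H\right),\qquad \left(1-\frac{r(z)+\underline v_f}{H},\ 1-\frac{\underline q_f(z)}H\right),\qquad \big(w_f,\ u_f(z)\big).
$$

**Tests.** The algorithm runs $L=\lceil2\log_2(8|\mathcal F|/\delta)\rceil+1$ tests of $T$ episodes each. Let

$$
\ell=\ln(40NTL/\delta),\qquad \beta=12H^2\ell,\qquad \sigma_t=\sqrt{2H\ell/t},
$$

where $T$ is the least positive integer with $T\ge15HN\beta\ln(eT)/\kappa$.

A test of $g$ uses only fresh data, and discards the remainder of an episode once play leaves $W_g$. Suppose that before episode $k$, a triple $z$ over $W_g$ has been recorded $t$ times, in episodes $k_1<\dots<k_t$ and with successors $y_1,\dots,y_t$. Its *uncertainty* is $\Gamma^k(z)=1$ if $t=0$, and otherwise

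$$
\Gamma^k(z)=\frac\beta t+\rho\sum_{i=1}^t\alpha_t^i\,\Gamma^{k_i}(y_i).
$$

Here $\Gamma^k(s)=\max_{a,b}\Gamma^k(s,a,b)$ on $W_g$, and $\Gamma^k(s)=0$ elsewhere. In episode $k$, the learner plays joint actions that maximize $\Gamma^k$. We let $k^*\le T$ minimize $\Gamma^k(s_1)$, and write $\hat P_t\phi(z)=\sum_{i\le t}\alpha_t^i\phi(y_i)$.

**Refutations and objections.** After testing $g$, we examine every $f\in\mathcal F$ on the common set $I=W_f\cap W_g$. We say that $f$ is *refuted* if one of its claims at a triple $z$ over $I$ has

$$
\sqrt{\hat P_t\phi(z)}>\sqrt c+\sigma_t
$$

for some $t\ge1$ not exceeding the number of records of $z$.

To measure disagreement, define a compromise policy on $I$ by

$$
\mu_{f,g}(s)=x\Big(\min\big\{\overline q_f(s),\ \max\{\underline q_f(s),\underline q_g(s)\}\big\}\Big). \tag{4}
$$

Its worst-case probability of leaving $I$ is given by $p_{f,g}=1$ on $S\setminus I$, and $p_{f,g}(s)=\max_bPp_{f,g}(s,\mu_{f,g}(s),b)$ on $I$. We estimate this by replaying the test. Let $\hat p^k=1$ on $S\setminus I$, and over $I$ let

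$$
\hat p^k(z)=\sum_{i=1}^t\alpha_t^i\,\hat p^{k_i}(y_i),\qquad \hat p^k(s)=\max_b\hat p^k(s,\mu_{f,g}(s),b),
$$

where $t$ again counts the records before episode $k$. We say that $f$ *objects* if $\hat p^{k^*}(s_1)>36\eta$.

> **Algorithm 1: Conjecture and Refute**
>
> 1. Give every $f\in\mathcal F$ weight $1/|\mathcal F|$.
> 2. Repeat $L$ times: draw $g$ in proportion to its weight and test it. Set the weights of refuted conjectures to zero, and double the weights of the remaining conjectures that object.
> 3. Draw $\lceil\log_2(4/\delta)\rceil$ of the $L$ rounds independently and uniformly. Let $\hat W$ be the union of their sets $W_g$.
> 4. Run Nash-VI on the game truncated to $\hat W$, with accuracy $\epsilon/2$ and failure probability $\delta/4$. Return its max-player policy, extended arbitrarily outside $\hat W$.
>
> If all weights vanish, go directly to step 4 with $\hat W=\{s_1\}$.

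**Theorem 4.1.** *Suppose that the game has a $(\gamma,\epsilon/(128H^2))$-closed set of width at most $n$ for the max-player. Then Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of episodes it uses is bounded by (1).*

The full proof is in Appendix A. Its main step shows that if the compromise policy of two conjectures can be driven out of their common set, then one of them is detectably wrong *inside that set*. A test of the other will refute it. Doublings are therefore offset by refutations, and the expected total weight barely grows. A true conjecture is never refuted, so it can object only about $\log|\mathcal F|$ times. Whenever it does not object, the tested set supports a near-optimal policy. This holds even if the tested conjecture is false, so the learner never has to identify the closed set itself.

### 4.4 Equilibria and Values

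When both players have small closed sets, each player's policy certifies the other's. This removes the need to know $n$ and $\gamma$.

**Theorem 4.2.** *There is an algorithm that, given $\epsilon$ and $\delta$, has the following guarantee in every game. With probability at least $1-\delta$, it returns policies with $\operatorname{NashConv}\le\epsilon$ within the number of episodes (1), for every $(n,\gamma)$ such that each player has a $(\gamma,\epsilon/(640H^2))$-closed set of width at most $n$.*

If we only want the value of the game, the promise of a small certificate suffices, even when that certificate is exponentially hard to find.

**Theorem 4.3.** *Given $n$, suppose that some set $W\ni s_1$ of width at most $n$ has $\overline V_W(s_1)-\underline V_W(s_1)\le\epsilon$. Then $V^*(s_1)$ can be estimated within $5\epsilon$, with probability at least $1-\delta$, in $\tilde O(H^8n^2AB(AB+\log|S|)/\epsilon^2)$ episodes.*

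Both theorems are proved in Appendix B.

## 5 Lower Bounds

The first term of (1) is needed already for MDPs with $n$ states per step, where the whole state space is closed. For small $\epsilon$ and $\delta$, and $H$ at least a constant multiple of $\log n$, these require $\Omega(H^3nA/\epsilon^2)$ episodes (Domingues et al., 2021). We show that the second term is needed as well.

**Theorem 5.1.** *Let $n\ge16$, $\gamma\le1/9$ and $\epsilon\le1/4$. There is a family of turn-based games with $A=B=2$ and $H,\log|S|=O(\log(n/\gamma))$, each having a $(\gamma,0)$-closed set of width at most $n$ for the max-player, with the following property. Any algorithm that uses $K$ episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$ in each game has $K=\Omega(n^2/(\epsilon\gamma^2))$.*

Consider games with a bounded number of actions, and with $H$ and $\log|S|$ at least a constant multiple of $\log(n/\gamma)$. Up to logarithms and factors polynomial in $H$ and $\log|S|$, the minimax cost of learning a near-optimal policy is therefore

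$$
\frac n{\epsilon^2}+\frac{n^2}{\epsilon\gamma^2}.
$$

The exponent of $n$ does not improve when both players have small closed sets.

**Theorem 5.2.** *For infinitely many $n$, there is a family of deterministic alternating-move games with $H,A,B,\log|S|=n^{o(1)}$, in which both players have $(1/3,0)$-closed sets of width at most $n$, such that achieving $\operatorname{NashConv}\le1/8$ with probability at least $3/4$ requires $n^{2-o(1)}$ episodes.*

Both theorems are proved in Appendix C.

## 6 Conclusion

We have shown that a zero-sum Markov game can be learned at a cost polynomial in the size of its strategically relevant part, and only logarithmic in the size of the rest. Not knowing which part is relevant adds a quadratic search cost. This cost is unavoidable, but it is of lower order in the accuracy.

These results concern samples only. Algorithm 1 maintains exponentially many weights, and we have not optimized the dependence of its search cost on $H$, $A$ or $B$. It remains open whether a polynomial-time algorithm can achieve a similar guarantee, and whether the result extends to general-sum or imperfect-information games.

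## Appendix A: Proof of Theorem 4.1

All inductions in this appendix run backward in $h$. We repeatedly use $\operatorname{val}Q-\operatorname{val}Q'\le\max_{a,b}(Q-Q')_{ab}$.

The *defect* $d_f(z)\in[0,1]$ is the largest value of $\big[\sqrt{P\phi(z)}-\sqrt c\big]_+^2$ among the claims of $f$ at $z$. Since $P\phi,c\le1$ and $(x+y)^2\le\rho x^2+(H+1)y^2$, every claim satisfies

$$
P\phi(z)\le c+2\sqrt{d_f(z)},\qquad P\phi(z)\le\rho c+(H+1)d_f(z). \tag{5}
$$

For a table $d\ge0$ over a set $I$, let $\Lambda_Id$ be the largest expected sum of $d$ that the players can jointly collect before leaving $I$. It is zero outside $I$, and over $I$ it satisfies

$$
\Lambda_Id(z)=d(z)+P\Lambda_Id(z),\qquad \Lambda_Id(s)=\max_{a,b}\Lambda_Id(s,a,b).
$$

We first show that a closed set gives a true conjecture, and that any set it agrees with supports a good policy.

**Lemma A.1.** *There is an $f^*\in\mathcal F$ with zero defect such that, for every $g\in\mathcal F$,*

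$$
\underline V_{W_g}(s_1)\ge V^*(s_1)-4H^2\eta-H\,p_{f^*,g}(s_1).
$$

*Proof.* Let $W$ be the closed set. It contains $s_1$ because $\eta<1$. Define $f^*$ over $W$ by the following backward recursion, where we round to multiples of $\theta$ and omit the subscript $f^*$:

$$
\underline q=\lfloor r+P\underline v\rfloor_\theta,\qquad \overline q=\lceil r+P\overline v\rceil_\theta,\qquad u=\min\{1,\lceil Pw\rceil_\theta+2\theta\}.
$$

All claims hold, and the entries are in range because $1/\theta$ is an integer. By induction,

$$
\underline Q_W-H\theta\le\underline q\le Q^*\le\overline q\le\overline Q_W+H\theta. \tag{6}
$$

Since $H\theta\le\gamma/2$, every matrix in the box of $f^*$ gives a plausible action. Induction then gives $w(s_1)\le U_W(s_1)+3H\theta\le2\eta$, so $f^*\in\mathcal F$.

We next show by induction that

$$
\overline q-\underline q\le Hu,\qquad \overline v-\underline v\le Hw. \tag{7}
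$$

The second inequality is immediate outside $W$. If it holds at the next step, then $\overline q-\underline q\le\min\{H,HPw+2\theta\}\le Hu$. Taking $x=x(\overline q(s))$, we obtain

$$
\overline v(s)=\min_b\overline q(s,x,b)\le\min_b\underline q(s,x,b)+H\max_bu(s,x,b)\le\underline v(s)+Hw(s).
$$

Now fix $g$ and $s\in I=W\cap W_g$, and let $x=\mu_{f^*,g}(s)$. The matrix in (4) lies between $\underline q(s)$ and $\overline q(s)$. For every $b$, it follows that

$$
\underline v(s)\le\overline q(s,x,b)\le(r+P\underline v)(s,x,b)+Hw(s),\qquad Pw(s,x,b)\le w(s).
$$

Play $\mu_{f^*,g}$ against any opponent. Let $\tau$ be the first step outside $I$, with $\tau=H+1$ if there is none. The second inequality gives $\mathbb E[w(s_h)\mathbf 1\{h<\tau\}]\le2\eta$ for each $h$. Summing the first inequality along the trajectory gives

$$
\underline v(s_1)\le\mathbb E\sum_{h<\tau}r(z_h)+2H^2\eta+H\,p_{f^*,g}(s_1).
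$$

Rewards collected before $\tau$ also count in the game truncated to $W_g$. Finally, (6) and (7) give $V^*(s_1)\le\underline v(s_1)+2H\eta$. ∎

The next lemma is the main step. Neither conjecture is assumed to be true.

**Lemma A.2.** *Let $f,g\in\mathcal F$ and $I=W_f\cap W_g$. If $\Lambda_Id_f(s_1)\le\kappa$ and $\Lambda_Id_g(s_1)\le\kappa$, then $p_{f,g}(s_1)\le25\eta$.*

*Proof.* Put $d=d_f+d_g$ and $D=\Lambda_Id$, so that $D(s_1)\le2\kappa$. Outside $I$ we have $\underline v_f\le\overline v_g$, because one of the two takes its extreme value. Over $I$, the first two claims and (5) give

$$
\underline q_f-\overline q_g\le P(\underline v_f-\overline v_g)+2H\big(\sqrt{d_f}+\sqrt{d_g}\big)\le P(\underline v_f-\overline v_g)+\sqrt8\,H\sqrt d .
$$

By induction, $\underline v_f-\overline v_g$ and $\underline q_f-\overline q_g$ are at most $\sqrt8H\,\Lambda_I\sqrt d$. Cauchy–Schwarz gives $\Lambda_I\sqrt d\le\sqrt{HD}$. Hence, for $s\in I$,

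$$
\underline q_f(s)-\overline q_g(s)\le\sqrt{8H^3D(s)}, \tag{8}
$$

and the same holds with $f$ and $g$ exchanged.

Let $D_0=\kappa/\eta=\gamma^2/(32H^3)$. If $D(s)\le D_0$, then (8) shows that the matrix $Q$ in (4) satisfies

$$
\underline q_g-\gamma/2\le\min\{\overline q_f,\underline q_g\}\le Q\le\max\{\underline q_f,\underline q_g\}\le\overline q_g+\gamma/2
$$

at $s$. It therefore lies in the boxes of both conjectures.

We now show by induction that, for $s\in S_h$,

$$
p_{f,g}(s)\le\rho^{H-h+1}\big(w_f(s)+w_g(s)+D(s)/D_0\big).
$$

If $s\notin I$ or $D(s)>D_0$, the right side is at least one. Otherwise, apply (5) to the third claims. Since $H+1\le1/D_0$, each triple $z$ at $s$ satisfies

$$
\begin{aligned}
Pp_{f,g}(z)&\le\rho^{H-h}\big(\rho u_f(z)+\rho u_g(z)+(H+1)d(z)+PD(z)/D_0\big)\\
&\le\rho^{H-h+1}\big(u_f(z)+u_g(z)+D(s)/D_0\big).
\end{aligned}
$$

Average over $a\sim x(Q)$ and maximize over $b$. As $Q$ is in both boxes, this completes the induction. At $s_1$ we obtain $p_{f,g}(s_1)\le6e\eta\le25\eta$. ∎

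We next show that a test detects large defects and estimates $p_{f,g}$. This is needed only for each fixed $f$, so no union bound over $\mathcal F$ is taken.

**Lemma A.3.** *Fix $f,g\in\mathcal F$, and let $I=W_f\cap W_g$ and $\xi=\delta/(4L)$. With probability at least $1-\xi$ over a test of $g$:*

1. *If $f$ has zero defect, it is not refuted.*
2. *If $f$ is not refuted, then $\Lambda_Id_f(s_1)\le\kappa$.*
3. *If $p_{f,g}(s_1)\le25\eta$, then $f$ does not object. If $f$ does not object, then $p_{f,g}(s_1)\le49\eta$.*

*Proof.* We begin by bounding the uncertainty. Let $\Sigma_h$ be the sum of $\Gamma^k(s_h^k)$ over the episodes that remain in $W_g$ through step $h$. As play is greedy, each term equals the uncertainty of the triple played. The first visit and the bonuses contribute at most $1+\beta\ln(eT)$ per triple. By (2), each recorded successor has total coefficient at most $\rho^2$. Hence

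$$
\Sigma_h\le2nAB\beta\ln(eT)+\rho^2\Sigma_{h+1}.
$$

Since $2\rho^{2H}\le15$, the choice of $T$ gives

$$
\Gamma^{k^*}(s_1)\le\Sigma_1/T\le\kappa/H\le\eta. \tag{9}
$$

Next, let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX=m$. Chernoff's bound for either tail at $x$ is $\exp(-x\ln(x/m)+x-m)$. Since $x\ln(x/m)\ge2x-2\sqrt{xm}$, this is at most $\exp(-(\sqrt x-\sqrt m)^2)$. Thus $|\sqrt X-\sqrt m|\le\sqrt\ell$ except with probability $2e^{-\ell}$.

We may draw $T$ independent successors for each triple in advance, and reveal them as they are recorded. Rescaling by $2H/t$ and using (2), for fixed $z$, $t$ and $[0,1]$-valued $\phi$ we have

$$
\Big|\sqrt{\hat P_t\phi(z)}-\sqrt{P\phi(z)}\Big|\le\sigma_t \tag{10}
$$

except with probability $2e^{-\ell}$. Apply this to all $z$ over $I$, all $t\le T$, and five functions: those in the three claims, $F=\Lambda_Id_f/H$, and $p=p_{f,g}$. None of these depends on the data. The total failure probability is at most $10NTe^{-\ell}=\xi$. We assume (10) from now on, and part 1 follows at once.

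For part 2, an unrefuted $f$ has $d_f(z)\le4\sigma_t^2=8H\ell/t$ whenever $z$ has at least $t$ records. We show by induction that $F\le\Gamma^k$ for every $k$. This is clear outside $I$, and for triples with no record. For a triple with $t\ge1$ records before episode $k$,

$$
F(z)=\frac{d_f(z)}H+PF(z)\le\frac{8\ell}t+(H+1)\sigma_t^2+\rho\sum_i\alpha_t^iF(y_i)\le\Gamma^k(z).
$$

Maximizing over actions completes the induction, and (9) gives part 2.

For part 3, we show by induction that $\big(\sqrt{\hat p^k(s)}-\sqrt{p(s)}\big)^2\le\Gamma^k(s)$ for every $k$. The left side vanishes outside $I$. For a triple over $I$ with $t\ge1$ records, the triangle inequality in the $\alpha_t^i$-weighted Euclidean norm and (10) give

$$
\Big|\sqrt{\hat p^k(z)}-\sqrt{Pp(z)}\Big|\le\Big(\sum_i\alpha_t^i\,\Gamma^{k_i}(y_i)\Big)^{1/2}+\sigma_t\le\sqrt{\Gamma^k(z)} .
$$

The last step uses $(H+1)\sigma_t^2\le\beta/t$. The outer inequality is trivial when $t=0$. By the triangle inequality again, the bound $\sqrt{\Gamma^k(s)}$ is preserved when we average over $a\sim\mu_{f,g}(s)$ and maximize over $b$. This completes the induction. By (9), $\sqrt{\hat p^{k^*}(s_1)}$ is within $\sqrt\eta$ of $\sqrt{p(s_1)}$, which gives part 3. ∎

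*Proof of Theorem 4.1.* Let $m(f,g)$ be the expected factor by which a test of $g$ multiplies the weight of $f$. Tests use fresh data, so this does not depend on earlier rounds. We claim that

$$
m(f,g)+m(g,f)\le2+2\xi\qquad\text{for all }f,g\in\mathcal F. \tag{11}
$$

Let $I=W_f\cap W_g$. If $\Lambda_Id_f(s_1)>\kappa$, then $m(f,g)\le2\xi$ by Lemma A.3, while $m(g,f)\le2$. The case $\Lambda_Id_g(s_1)>\kappa$ is symmetric. Otherwise Lemma A.2 applies in both orders, and Lemma A.3 bounds each term by $1+\xi$.

Let $Z_j$ be the total weight before round $j$, and let $\pi_j$ be the normalized weights. If $Z_j=0$, we leave it at zero. Otherwise, by (11),

$$
\mathbb E[Z_{j+1}\mid\text{past}]=Z_j\sum_{f,g}\pi_j(f)\pi_j(g)\,m(f,g)\le(1+\xi)Z_j .
$$

Thus $\mathbb EZ_{L+1}\le2$, and $Z_{L+1}\le8/\delta$ except with probability $\delta/4$.

Except with a further probability $L\xi=\delta/4$, the conclusions of Lemma A.3 hold for $f^*$ in every round. Then $f^*$ is never refuted. Its weight starts at $1/|\mathcal F|$ and doubles with each objection, so it objects at most $\log_2(8|\mathcal F|/\delta)<L/2$ times. In every other round, Lemmas A.1 and A.3 give

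$$
\underline V_{W_g}(s_1)\ge V^*(s_1)-53H^2\eta\ge V^*(s_1)-\epsilon/2 .
$$

Step 3 selects such a round except with probability $\delta/4$. By monotonicity,

$$
\underline V_{\hat W}(s_1)\ge V^*(s_1)-\epsilon/2. \tag{12}
$$

The learner simulates the truncated game by moving to a zero-reward sink whenever play leaves $\hat W$. Except with probability $\delta/4$, Nash-VI returns a policy that is $\epsilon/2$-optimal there. Rewards are nonnegative, so this policy guarantees at least as much in the original game. It is therefore $\epsilon$-optimal.

It remains to count episodes. By (3), $L=\tilde O(Hn(AB+\log|S|))$. Also $T=\tilde O(H^3N/\kappa)=\tilde O(H^9nAB/(\epsilon\gamma^2))$. Their product is the second term of (1). The truncated game has $\tilde O(n)$ states per step, so the cost of Nash-VI is also bounded by (1). ∎

## Appendix B: Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Let $\epsilon'=\epsilon/5$. Try the pairs $(n,\gamma)=(2^a,2^{-b})$, for integers $a,b\ge0$, in increasing order of the expression inside (1). For the $i$-th pair, run Algorithm 1 for each player with accuracy $\epsilon'$, giving the min-player the rewards $1-r$. Then play each player's Nash-VI policy pair in that player's truncated game for $\tilde O(H^2/\epsilon^2)$ episodes. This gives estimates $\hat v_1,\hat v_2$ of their returns, each within $\epsilon'/2$. Each of these four procedures is run with failure probability $\delta/(8i^2)$, so the total is below $\delta$.

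Stop and return the two policies if $\hat v_1+\hat v_2\ge H-3\epsilon'$. Whether or not the guess is valid, the policy of player $j$ guarantees at least $\hat v_j-\epsilon'$. The returned pair therefore has $\operatorname{NashConv}\le5\epsilon'=\epsilon$.

If the guess is valid, (12) shows that $\hat v_j$ is at least the minimax value of player $j$ minus $3\epsilon'/2$. The two values sum to $H$, so the algorithm stops. Rounding $n$ up and $\gamma$ down preserves validity and changes (1) by a constant factor. Only polylogarithmically many guesses precede the rounded pair, and each costs at most (1). ∎

*Proof of Theorem 4.3.* We modify the first two steps of Algorithm 1. Take $1/\theta=\lceil2H/\epsilon\rceil$ and $\kappa=\epsilon^2/(16H^3)$. Drop $u_f$, $w_f$ and the third claim, and require instead that $\overline v_f(s_1)-\underline v_f(s_1)\le2\epsilon$. Let $f$ object to $g$ when $|\underline v_f(s_1)-\underline v_g(s_1)|>3\epsilon$. Return a median of $\underline v_g(s_1)$ over the $L$ rounds.

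Rounding as in (6) gives a conjecture $f^*$ with zero defect and $|\underline v_{f^*}(s_1)-V^*(s_1)|\le2\epsilon$. Inequality (8) and parts 1 and 2 of Lemma A.3 hold with the same proofs. If $\Lambda_Id_f(s_1)$ and $\Lambda_Id_g(s_1)$ are both at most $\kappa$, then (8) gives

$$
\underline v_f(s_1)\le\overline v_g(s_1)+\epsilon\le\underline v_g(s_1)+3\epsilon,
$$

and symmetrically. Neither conjecture then objects to the other, so (11) holds. As before, with probability at least $1-\delta$, $f^*$ objects in fewer than half of the rounds. The median is then within $5\epsilon$ of $V^*(s_1)$. The bound on $L$ is unchanged, and now $T=\tilde O(H^7nAB/\epsilon^2)$. ∎

## Appendix C: Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $m=2^k$ be the largest power of two that is at most $n/8$, and let $d=\lceil\log_2(m^2/\gamma^2)\rceil$. A game is specified by a key $y^*\in\{0,1\}^d$, and an index $j_y\in\{1,\dots,m\}$ for each binary word $y$ of length between $k$ and $d$. A word is *correct* if it is a prefix of $y^*$.

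With probability $1-4\epsilon$, play moves directly to a zero-reward sink. Otherwise the max-player writes a word, one bit at a time. Whenever the current word $y$ has length at least $k$, the min-player either continues or *audits*. In an audit, it selects one of $m$ coins by $k$ binary moves. The coin leads either to a state that pays 1 and ends play, or to the sink. It pays with probability $1/2$, except that coin $j_y$ of an incorrect word $y$ pays with probability $1/2-3\gamma$. Continuing at length $d$ ends play with a final reward of 1 if $y=y^*$, and 0 otherwise. States record only the word and the moves made, apart from one paying state and one sink per step. Thus $H,\log|S|=O(\log(n/\gamma))$.

We first exhibit a closed set. Let $W$ contain:

- the initial state, the paying states, the sinks and all words of length at most $k$;
- every correct word, with its entire audit tree;
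- every incorrect word $y$ that has length $k$, or is longer and has only its last bit wrong, with the audit path to coin $j_y$.

The full audit trees begin two steps apart, so they contribute at most $2m$ states per step. Words of length at most $k$ and their single audit paths contribute at most $m$. The other incorrect words and their paths contribute at most $k+2$, and the remaining states at most 3. The width is at most $8m\le n$. At a correct word, the correct next bit has lower value $1/2$, and the wrong bit has upper value at most $1/2-3\gamma$. Only the correct bit is plausible, so $W$ is $(\gamma,0)$-closed.

The value of the game is $2\epsilon$. Against an opponent who never audits, an $\epsilon$-optimal policy must write $y^*$ with conditional probability at least $1/4$. The learner's output therefore determines a list of at most four words, which contains $y^*$ whenever the learner succeeds.

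Draw $y^*$ and all indices independently and uniformly. Let $M=4\epsilon K$, and suppose that $M\le m^2/(10^4\gamma^2)$. We compare the real game with a null game that treats every word as incorrect. In both games, halt the learner just before it collects the final reward at $y^*$, or just before its number of coin flips at prefixes of $y^*$ would exceed $10M/m$.

In the null game, $y^*$ is independent of the unhalted run. In expectation, $M$ episodes pass the first step. Each flips at most one coin, whose word is a prefix of $y^*$ with probability at most $1/m$. The learner is therefore halted with probability at most $1/10+M2^{-d}$. Its list contains $y^*$ with probability at most $4\cdot2^{-d}$.

Before halting, the two games differ only in the coins $j_y$ at prefixes $y$ of $y^*$. In the real game these indices are independent of the run, so these coins are flipped at most $10M/m^2$ times in expectation. Each flip contributes $-\frac12\ln(1-36\gamma^2)\le36\gamma^2$ to the relative entropy. By the chain rule and Pinsker's inequality, the two joint laws of the parameters and the halted run are within total variation $\sqrt{180\gamma^2M/m^2}$. The learner's average success probability is thus at most

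$$
\frac1{10}+(M+4)2^{-d}+\sqrt{\frac{180\gamma^2M}{m^2}}<\frac12 .
$$

Hence $4\epsilon K>m^2/(10^4\gamma^2)$. Since $m>n/16$, the theorem follows. ∎

*Proof of Theorem 5.2.* We use the distribution of Saks and Wigderson (1986). Its hardness for bounded-error algorithms is due to Santha (1995), and we include a short proof of the bound we need.

Take a complete alternating $b$-ary tree of depth $d$, with $b=2^d$. Label the root with a uniform bit. Each internal node passes its label to a uniformly chosen *special* child. Its other children are labeled 0 if the max-player moves there, and 1 if the min-player does. The last move pays the label of its leaf, so each node's label is its value.

A winning player has exactly one optimal move, while all moves of a losing player are optimal. A mistake makes the mover the loser, so a player cannot err twice without an intervening mistake by the opponent. For $\gamma=1/3$, good actions are optimal. For either player, every state in the set of Proposition 4.1 is therefore reached with at most two mistakes. Given their positions, at most $(d+1)/2$ moves are made by a losing player, and all other moves apart from the mistakes are determined. The width is at most

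$$
n=(d+1)^2b^{d/2+3}=2^{d^2/2+O(d)},
$$

where we take $d$ even.

Say that a node is *hit* if the learner visits the leaf reached from it through special children. Fix a node $v$, and condition on all randomness except its special child. Run the learner on the labeling in which all children of $v$ are treated as non-special, and suppose that it hits the children $c_1,\dots,c_t$ in this order. The actual leaf labels differ from these at most at the special child's leaf. If that child is $c_i$, the actual run hits $v$ and at least $i$ children. If it is none of these, the run hits $t$ children and does not hit $v$. The expected number of children hit is therefore at least

$$
\frac{t(t+1)/2+t(b-t)}b\ \ge\ \frac b2\cdot\frac tb\ =\ \frac b2\Pr\{v\text{ is hit}\}.
$$

Summing over each level, the expected number of leaves visited is at least $(b/2)^d\Pr\{\text{the root is hit}\}$.

Given a successful learner that uses $K$ episodes, play its output pair for one more episode. The reward equals the root label with probability at least $\frac34\cdot\frac78=\frac{21}{32}$. Flipping the root label changes only the root's leaf, so any guess is correct with probability at most $\frac12+\frac12\Pr\{\text{the root is hit}\}$. It follows that

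$$
K+1\ge\frac5{16}\left(\frac b2\right)^d=n^{2-o(1)}.
$$

Finally, $H=d$, $A=B=2^d$ and $\log|S|=O(d^2)$ are all $n^{o(1)}$. ∎
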